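# How few superpixels can quickshift produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Garreau (2022) showed that a simplified quickshift with kernel size $k$ and a comparable maximal distance finds on the order of $k^{-2}$ local maxima per pixel in a flat noisy image, and deduced a rule for scaling the hyperparameters. We determine how far this law extends beyond flat images. We study the original algorithm, without tie-breaking noise and away from the border, on any scene of bounded contrast with i.i.d. Gaussian pixel noise. We take $k$ large and the maximal distance at least $k$. For fixed contrast and noise level, the expected number of superpixels per pixel lies between $ck^{-4}\log k$ and $Ck^{-2}$, and both orders are attained. Along a suitable geometric sequence of kernel sizes, a single scene can follow any prescribed sequence between $k^{-4+\varepsilon}$ and $k^{-2}/144$. The possible exponents of a power law along geometric sequences therefore form exactly the interval $[2,4)$.

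## 1 INTRODUCTION

Quickshift (Vedaldi and Soatto, 2008) splits an image into superpixels by letting each pixel climb a kernel density estimate. The user chooses a kernel size $k$ and a maximal link length $d$, but has no direct control over the number of superpixels.

Garreau (2022) analyzed this number for a constant color corrupted by Gaussian noise. That analysis replaces the density estimate by an i.i.d. surrogate and ignores colors when linking pixels. The resulting count is homogeneous of degree $-2$ in $(k,d)$, which suggests a heuristic for general images: multiplying both hyperparameters by $\kappa$ divides the count by $\kappa^2$.

It is not clear how much of this is due to the noise and how much to flatness. If the constant color is replaced by an arbitrary scene, does noise still force many superpixels? Is the exponent still $2$?

### 1.1 Summary of the paper

We keep the original density estimate and the original five-dimensional distance. Let $\sigma$ be the noise level and $L$ a bound on the contrast of the scene. Assume that $\sigma$ and $L/\sigma$ are bounded, that $k$ is large, and that $d\ge k$. Set
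$$T:=2+kL^2/\sigma^2 .$$

Our main result is that **the smallest expected number of superpixels per pixel, over all scenes, has order $\log T/(kT)^2$** (Theorems 3.1 and 4.1). In this regime, the order $k^{-2}$ is thus valid for all scenes exactly when $L=O(\sigma/\sqrt k)$. For fixed $\sigma,L>0$ the minimum has order $k^{-4}\log k$, and we obtain two further results.

- For every fixed $\kappa\neq1$, the worst-case error of the heuristic is a factor of order $k^2/\log k$, in each direction (Theorem 4.2).
- Along the powers of a suitable large $\kappa$, one scene can realize any sequence of counts between $k^{-4+\varepsilon}$ and $k^{-2}/144$, up to a factor $1+o(1)$ (Theorem 5.1).

Section 2 sets up the model, Section 3 proves the lower bound, and Sections 4 and 5 contain the constructions. Four technical lemmas are proved in the Appendix. All results are asymptotic and the extremal scenes are artificial textures. We make no claim about natural images at the default value $k=5$.

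### 1.2 Related work

Jiang (2017) and Jiang et al. (2018) give guarantees for quickshift and a variant on i.i.d. samples from a fixed density. Zhang and Chen (2026) do so for a gradient-guided variant. For images, Garreau (2022) treats flat patches and one straight edge. We know of no earlier lower bound on the count that covers arbitrary scenes.

Geshkovski et al. (2024) count the modes of a Gaussian kernel density estimator with the Kac–Rice formula. Cheng (2023) gives Kac–Rice formulas for smooth Gaussian fields with a trend, in which the intensity of maxima carries a Gaussian factor in the slope. Lemma 3.1 has the same form, although our field is neither smooth nor Gaussian.

Perturbing a worst-case input by noise is the viewpoint of smoothed analysis (Spielman and Teng, 2004). We borrow from that area the idea of bounding the length of a descent by the range of a potential (see Angel et al., 2017). Finally, in one dimension the number of modes decreases with the bandwidth for the Gaussian kernel, but not for general kernels (Silverman, 1981; Babaud et al., 1986). Theorems 4.2 and 5.1 exploit the fact that quickshift truncates its kernel.

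## 2 QUICKSHIFT ON A NOISY SCENE

### 2.1 The algorithm and the model

Pixels are points $x\in\mathbb Z^2$ with colors $\xi_x\in\mathbb R^3$. The parameters $k$ and $d$ are the $k_s$ and $d_m$ of Garreau (2022). With $C_x:=\{y:|y-x|_\infty\le3k\}$, the density estimate is
$$P_x:=\sum_{y\in C_x}\exp\Big(-\frac{|x-y|^2+|\xi_x-\xi_y|^2}{2k^2}\Big).$$
Quickshift links $x$ to the closest pixel of $C_x$ with higher density, where distance is measured in $\mathbb R^5$. It drops links longer than $d\in(0,\infty]$. We call $x$ a *root* if it has no outgoing link, that is, if no $y\in C_x$ satisfies
$$P_y>P_x\quad\text{and}\quad|x-y|^2+|\xi_x-\xi_y|^2\le d^2 .$$

In a finite image, each superpixel contains exactly one root. Whether $x$ is a root depends only on the pixels within sup-distance $6k$ of $x$. Working on $\mathbb Z^2$ therefore amounts to staying away from the border.

Let $N_R$ be the number of roots in $R$, and define the expected number of superpixels per pixel by
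$$n(k,d):=\liminf_{m\to\infty}\frac{\mathbb E N_{[-m,m]^2}}{(2m+1)^2}.$$
Our proofs give the same bounds for the limit superior.

**Assumption 2.1 (Noisy scene).** We have $\xi_x=\mu_x+\sigma z_x$, where the $z_x$ are i.i.d. $\mathcal N(0,\mathrm I_3)$. The *scene* $\mu$ is deterministic and has *contrast at most $L$*: for some color $\bar\mu$, $|\mu_x-\bar\mu|\le L$ for all $x$. Moreover, $0<\sigma\le M$ and $\ell:=L/\sigma\le M$.

The flat model is the case $L=0$. The bound $M$ is arbitrary but fixed. Unless stated otherwise, the positive constants $c,C$ depend only on $M$, and $k$ is larger than such a constant. Squares are parallel to the axes. Note that $2\le T\le Ck$.

As in the analysis of Garreau (2022), we omit the small noise that implementations add to $P$ to break ties. Ties have probability zero here. Indeed, $P_x-P_y$ is analytic in the colors, and it is nonconstant because it depends on the colors in $C_x\setminus(C_y\cup\{x\})$.

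### 2.2 Density and local variance

Write $u_x:=(\xi_x-\bar\mu)/\sigma=\nu_x+z_x$, so that $|\nu_x|\le\ell$. Let
$$w_y:=\Delta^{-1}e^{-|y|^2/2k^2}\mathbf 1_{|y|_\infty\le3k},\qquad Wf(x):=\sum_yw_{y-x}f(y),$$
where $\Delta\asymp k^2$ makes the weights sum to one. Define
$$H_x:=\frac{2k^2}{\sigma^2}\Big(1-\frac{P_x}{\Delta}\Big),\qquad H^0_x:=\sum_yw_{y-x}|u_x-u_y|^2 .$$
Higher density means lower $H$.

Call a set of pixels *tame* if $|z_y|\le\log k$ throughout it. A given pixel violates this with probability at most $Ce^{-(\log k)^2/3}$. For $a\ge0$ and $t=\sigma^2/k^2$, we have $a-ta^2/4\le\frac2t(1-e^{-ta/2})\le a$. Hence
$$H_x\le H_x^0\ \text{ always},\qquad H_x\ge H^0_x-\tfrac1{2k}\ \text{ if $C_x$ is tame}.\tag{1}$$

We will use two elementary facts.

- **Enclosure.** Let $A$ be finite. If $\min_AH<H_y$ for every $y\notin A$ within sup-distance $3k$ of $A$, then the minimizer of $H$ on $A$ is a root, for every $d$.
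- **Packing.** If $d\ge k$, a tame square of side at most $k/2$ almost surely contains at most one root. Indeed, its colors differ by at most $k/2$, so any two of its pixels are within distance $k$ in $\mathbb R^5$.

The scene acts on $H$ mainly through its *local variance*
$$v(x):=W|\nu|^2(x)-|W\nu(x)|^2\in[0,\ell^2].$$

**Lemma 2.1 (Local variance).** *Assume that 2.1 holds. Let $B$ be a square of side at most $10k$, let $S\subseteq B$ be a deterministic set of at least $k^{7/4}$ pixels, and let $1\le s\le\log k$. With probability at least $1-Ce^{-cs^2}$:*

*(a) every $x\in B$ satisfies $H_x\ge3+v(x)-s/k$;*

*(b) some $y\in S$ satisfies $H^0_y\le3+v(y)+s/k$.*

By (1), both statements hold for both $H$ and $H^0$. The noise has size $1/k$ and $v$ has range at most $\ell^2$, so $T$ measures **the number of levels of local variance that can be told apart**.

## 3 ARBITRARY SCENES

**Theorem 3.1 (Universal bounds).** *Assume that 2.1 holds. Let $R$ be a square of side at least $CkT/\sqrt{\log T}$. Then, for every $d$,*
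$$\mathbb E N_R\ \ge\ c\,|R|\,\frac{\log T}{k^2T^2}.$$
*If $d\ge k$, then also $\mathbb EN_R\le C|R|/k^2$.*

When $L=O(\sigma/\sqrt k)$ the two bounds have the same order. The order $k^{-2}$ found by Garreau (2022) then holds for the original algorithm. For fixed $\sigma,L>0$, **every scene has at least $ck^{-4}\log k$ superpixels per pixel on average**.

To prove the theorem, partition $\mathbb Z^2$ into square blocks $B_i$ of side $\lceil3k\rceil$, indexed by $i\in\mathbb Z^2$. Let $A_i$ be the union of the 25 blocks with $|j-i|_\infty\le2$. The *ring* of $i$ consists of the 24 indices with $|j-i|_\infty=3$.

Set $X_i:=\min_{B_i}H^0$, and choose a quantile $m_i$ such that
$$\mathbb P(X_i<m_i)\le\tfrac1{48}\le\mathbb P(X_i\le m_i).$$
Lemma 2.1, with $s$ a large constant, gives
$$3-C/k\le m_i\le3+\ell^2+C/k.\tag{2}$$
Define the deterministic *slope* at $i$ and the probability of a nearby root by
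$$s_i:=k\Big(m_i-\min_{j\in\mathrm{ring}(i)}m_j\Big)_+,\qquad\pi_i:=\mathbb P(A_i\text{ contains a root}).$$

**Lemma 3.1 (Cost of a root on a slope).** *There are constants $c_1\in(0,1]$ and $C_1\ge1$ such that $\pi_i\ge c_1e^{-C_1s_i^2}-k^{-10}$ for all $i$.*

*Proof.* We may assume $s_i\le\log k$, since otherwise the bound is negative. Put $r:=(s_i+2)/k$ and $\theta:=1-r$. The idea is to shrink all colors near $B_i$ by the factor $\theta$.

The variable $X_i$ is a function of a vector $u$ with at most $Ck^2$ real coordinates, and it is homogeneous of degree 2. Let $\mathcal A:=\{u:X_i\le m_i\}$. Since $m_i\ge1$, on $\theta\mathcal A$ we have
$$X_i\le\theta^2m_i\le m_i-r\le\min_{j\in\mathrm{ring}(i)}m_j-2/k.\tag{3}$$

Let $p$ and $q$ be the densities of $u$ and $u/\theta$. By Cauchy–Schwarz,
$$\mathbb P(u\in\mathcal A)^2\le\mathbb P(u\in\theta\mathcal A)\int p^2/q .$$
The integral factorizes over coordinates. A coordinate with mean $b$, where $|b|\le M$, contributes
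$$\big(1-(1-\theta^2)^2\big)^{-1/2}\exp\Big(\frac{r^2b^2}{2-\theta^2}\Big)\le e^{Cr^2}.$$
Thus (3) has probability at least $48^{-2}e^{-C(s_i+2)^2}$.

With probability at least $1/2$, we have $X_j\ge m_j$ for all $j$ in the ring. This event depends only on blocks at index distance $2$, $3$ or $4$ from $i$, so it is independent of $X_i$. These blocks are tame except with probability at most $k^{-10}$.

When all three events occur, (1) and (3) show that $\min_{A_i}H$ is smaller than every value of $H$ on the ring. By enclosure, $A_i$ contains a root. ∎

*Proof of Theorem 3.1.* Call $i$ *shallow* if $C_1s_i^2\le\frac12\log T$. Since $T\le Ck$, Lemma 3.1 gives $\pi_i\ge cT^{-1/2}$ at shallow indices. It also gives $\pi_i\ge c$ whenever $s_i\le1$.

Start from any index and move repeatedly to an index of the current ring with the smallest quantile. Stop on reaching an index with $s_i\le1$, or on visiting the $\lceil\sqrt T\rceil$-th shallow index. This walk is deterministic. A step from $i$ lowers the quantile by $s_i/k>1/k$, so by (2) the walk stops, and it visits no index twice. Under either stopping rule,
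$$\sum_{i\text{ visited}}\pi_i\ge c .$$

By (2), the slopes of the steps taken sum to at most $CT$. Each non-shallow slope exceeds $c\sqrt{\log T}$. The number of steps is therefore at most
$$\frac{CT}{\sqrt{\log T}}+\lceil\sqrt T\rceil\le\frac{C'T}{\sqrt{\log T}}.$$

Each root belongs to 25 of the sets $A_i$. Starting the walk at the center of a square of side $C''kT/\sqrt{\log T}$, we conclude that this square contains at least $c/25$ roots on average. Packing $R$ with disjoint squares of this size gives the lower bound.

For the upper bound, cover $R$ by $O(|R|/k^2)$ squares of side $k/2$. By packing and the bound on the probability of not being tame, each contains at most $1+o(1)$ roots on average. ∎

## 4 SCENES WITH FEW SUPERPIXELS

### 4.1 Textures and funnels

We control the local variance through the amplitude of a fine texture. Let $\varphi$ be the probability density proportional to $e^{-y^2/2}\mathbf 1_{|y|\le3}$. Set $\varphi_k:=k^{-1}\varphi(\cdot/k)$ and $\Phi_k(y):=\varphi_k(y_1)\varphi_k(y_2)$.

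**Lemma 4.1 (Textures).** *For every measurable $V:\mathbb R^2\to[0,1]$, there is a scene of contrast at most $L$ such that, simultaneously for all kernel sizes $k\ge1$ and all pixels $x$,*
$$|v(x)-\ell^2(\Phi_k*V)(x)|\le C/k .$$

**Definition 4.1 (Funnel).** Let $\tau:=k/20$ and $p\ge12k$. A *$(p,g)$-funnel* is an even, $p$-periodic function $h:\mathbb R\to\mathbb R$ that is nondecreasing on $[0,p/2]$ and satisfies
$$h(y+\tau)-h(y)\ \ge\ h(\tau)-h(0)=g/k\qquad(0\le y\le p/2-\tau).$$

A steep funnel yields one root per period. The local variance only needs to touch the funnel on a sparse set, provided that it never falls below it.

**Lemma 4.2 (One root per period).** *Assume that 2.1 holds and $d\ge k$. Let $h$ be a $(p,g)$-funnel and $G(x):=h(x_1)+h(x_2)$. Suppose that:*

*(i) $v\ge G-C_0/k$ at every pixel;*

*(ii) every square of side $\tau$ contains at least $k^{7/4}$ pixels where $v\le G+C_0/k$.*

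*Then every cell $\Gamma=x_0+[-p/2,p/2)^2$, with $x_0\in p\mathbb Z^2$, satisfies*
$$|\mathbb EN_\Gamma-1|\le C(p/k)^4\exp\big(-c\min(g,\log k)^2\big),$$
*where the constants depend on $M$ and $C_0$.*

### 4.2 The lower bound is attained

**Theorem 4.1 (Sharpness).** *Let $\sigma$ and $L$ be as in Assumption 2.1. For every large $k$, there is a scene of contrast at most $L$ such that, for all $d\ge k$,*
$$n(k,d)\le C\,\frac{\log T}{k^2T^2}.$$

Together with Theorem 3.1, this shows that **the order $k^{-2}$ survives for all scenes up to contrast $O(\sigma/\sqrt k)$, and no further**.

*Proof.* For bounded $T$, any scene works by Theorem 3.1. Let $T$ be large. Set $p:=c_2kT/\sqrt{\log T}\ge12k$, where $c_2$ is a small constant. Write $|y|_p:=\operatorname{dist}(y,p\mathbb Z)$ and apply Lemma 4.1 to
$$V_0(x):=(|x_1|_p+|x_2|_p)/p .$$
Then $v=h(x_1)+h(x_2)+O(1/k)$, with $h:=(\ell^2/p)\,\varphi_k*|\cdot|_p$.

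If $Y$ has density $\varphi_k$, then on $[0,p/2]$,
$$h'(y)=\frac{\ell^2}{p}\,\mathbb P\big(|Y|\le\min(y,p/2-y)\big).$$
This derivative is symmetric about $p/4$ and nondecreasing up to $p/4$. Hence $h$ is a $(p,g)$-funnel, and
$$g\ge c\,\ell^2k^2/p\ge(c/2c_2)\sqrt{\log T}.$$
For $c_2$ small, the error in Lemma 4.2 is at most $CT^4(T^{-5}+e^{-c(\log k)^2})$, which is bounded. Thus $n(k,d)\le Cp^{-2}$. ∎

### 4.3 Worst-case error of the heuristic

**Theorem 4.2 (Rescaling once).** *Fix $\sigma,L,\kappa>0$ with $\kappa\ne1$. For all large $k$ and all $d\ge k$,*
$$\sup_\mu\frac{n(\kappa k,\kappa d)}{n(k,d)}\asymp\frac{k^2}{\log k},\qquad\inf_\mu\frac{n(\kappa k,\kappa d)}{n(k,d)}\asymp\frac{\log k}{k^2}.$$
*Here $\mu$ ranges over scenes of contrast at most $L$, and the constants depend on $\sigma,L,\kappa$.*

The heuristic predicts the ratio $\kappa^{-2}$. In contrast, **doubling both hyperparameters can multiply the number of superpixels by a factor of order $k^2/\log k$**. The proof adds a pattern that is visible at only one of the two scales. Write $\hat\varphi(\zeta):=\int\varphi(y)\cos(\zeta y)\,\mathrm dy$.

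**Lemma 4.3 (An invisible frequency).** *For every positive $\kappa\neq1$, there is $\zeta>0$ with $\hat\varphi(\zeta)=0$ and $\hat\varphi(\kappa\zeta)\ne0$.*

*Proof of Theorem 4.2.* The second statement follows from the first by exchanging the two scales. The upper bound on the supremum follows from Theorem 3.1. It remains to construct a scene that attains it.

Take $\zeta$ from Lemma 4.3. Choose an integer $D$ so large that $b:=\hat\varphi(\kappa\zeta/D)>0$ and $2\pi D/\zeta>8\kappa$. For $0<t\le1$, let
$$J_t(y):=\cos(\zeta y_1)\big(2+t\cos(\zeta y_2/D)\big)+\cos(\zeta y_2)\big(2+t\cos(\zeta y_1/D)\big).$$
With $V_0$ as in the previous proof, apply Lemma 4.1 to
$$V(x):=\tfrac12V_0(x)+\tfrac14-\tfrac1{24}\operatorname{sign}\big(\hat\varphi(\kappa\zeta)\big)J_1(x/k)\in[0,1].$$

Convolution with $\Phi_k$ annihilates the last term. The previous proof, with a smaller $c_2$, then gives $n(k,d)\le Ck^{-4}\log k$.

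Convolution with $\Phi_{\kappa k}$ turns the last term into $-\frac1{24}|\hat\varphi(\kappa\zeta)|J_b(x/k)$. This function is minimal exactly on the lattice $(2\pi Dk/\zeta)\mathbb Z^2$. Fix a point $x_0$ of that lattice. Within distance $O(k)$ of $x_0$, the function $V_0$ varies by $O(k/p)=o(1)$.

By compactness, the local variance at scale $\kappa k$ is therefore smaller, by a fixed positive amount, on a square of side $ck$ around $x_0$ than anywhere in the annulus $\kappa k<|x-x_0|_\infty\le4\kappa k$. By Lemma 2.1 and enclosure, the square $|x-x_0|_\infty\le\kappa k$ contains a root with probability $1-o(1)$. These squares are disjoint, so $n(\kappa k,\kappa d)\ge c/k^2$. ∎

## 5 PRESCRIBING THE SCALING LAW

The scenes of Section 4 depend on $k$. One might still hope that each fixed scene eventually follows the heuristic. This is false.

**Theorem 5.1 (One scene, infinitely many scales).** *Fix $\sigma,L>0$ and $\varepsilon\in(0,1)$. There is an integer $\kappa=\kappa(\varepsilon)>1$ with the following property. Let $k_j:=\kappa^j$, and let $(n_j)$ be any sequence such that, for all large $j$,*
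$$k_j^{-4+\varepsilon}\le n_j\le k_j^{-2}/144 .$$
*Then there is a scene of contrast at most $L$ such that $n(k_j,d_j)/n_j\to1$ for every choice of $d_j\ge k_j$.*

**Corollary 5.1 (Possible exponents).** *Fix $\sigma,L>0$ and $\rho\in[1,\infty]$. There exist $\kappa>1$ and a scene of contrast at most $L$ with $n(\kappa^j,\rho\kappa^j)\asymp\kappa^{-\alpha j}$ as $j\to\infty$ if and only if $2\le\alpha<4$.*

*Proof.* Necessity follows from Theorem 3.1, whose logarithm excludes $\alpha=4$. For sufficiency, take $\varepsilon<\min(1,4-\alpha)$ and $n_j=k_j^{-\alpha}/144$. ∎

On the scene just obtained, **multiplying both hyperparameters by $\kappa$ asymptotically divides the count by $\kappa^\alpha$** along the sequence $(k_j)$.

The smoothings of one function at different scales cannot be prescribed independently. However, Lemma 4.2 only requires control of their lower envelopes, and these can be prescribed. Let $\beta:=\varphi(3)>0$ be the jump of the kernel at the edge of its support.

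**Lemma 5.1 (Prescribed envelopes).** *Let $\varepsilon\in(0,1)$, and let $\kappa\equiv3\pmod 6$ be large enough in terms of $\varepsilon$. For $j\ge1$, let $k_j:=\kappa^j$, $\eta_j:=k_j^{-\varepsilon/4}$ and $p_j\ge12k_j$. Put $\gamma_j(x):=|x|_{p_j}/(4p_j)$. There are a measurable $f:\mathbb R\to[-\frac14,\frac14]$ and numbers $b_j$ such that*
$$\varphi_{k_j}*f\ \ge\ b_j+\beta\eta_j\gamma_j\quad\text{on }\mathbb R,\text{ for every }j .$$
*Equality holds on a set $E_j$ that has measure at least $ck_j^{9/10}$ in every interval of length $k_j/25$, where $c$ is an absolute constant.*

*Proof.* Let $\psi_k$ be the almost-everywhere derivative of $\varphi_k$. For Lipschitz $U$, integration by parts gives
$$(\varphi_k*U')(x)=\frac\beta k\big[U(x+3k)-U(x-3k)\big]+(\psi_k*U)(x).\tag{4}$$
We take $f=\sum_{j\ge1}U_j'$, where each $U_j$ consists of two trains of narrow teeth. The first train has constant depth and creates troughs through the bracket in (4). The second adjusts the depth of these troughs at scale $k_j$ only.

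*Step 1: the teeth.* Let $a:=36/1801$ and $0<\delta<1/24$. Let $\chi$ be the continuous 1-periodic function that equals $1$ within distance $\delta$ of $\mathbb Z$, vanishes beyond distance $2\delta$, and is affine in between. Its six translates by multiples of $1/6$ have disjoint supports.

For a constant $D$ chosen below, let $\mathcal K$ be the set of sequences of functions $q_j:\mathbb R\to[-\frac14,\frac14]$ with $\operatorname{Lip}(q_j)\le D/k_j$. Given such a sequence, set $\theta_j(y):=(y-3k_j)/(ak_j)$ and
$$U_j(y):=k_j\eta_j\Big[-\chi\big(\theta_j(y)\big)+\chi\big(\theta_j(y)+\tfrac16\big)\,q_j(y+3k_j)\Big].$$
Then $|U_j|\le k_j\eta_j$ and $|U_j'|\le D'\eta_j$, where $D':=D+1/(a\delta)$.

Let $\omega:=\sum_{m\ge1}\kappa^{-m\varepsilon/4}$, which tends to $0$ as $\kappa\to\infty$. We have
$$\sum_{i<j}k_i\eta_i\le\omega k_j\eta_j,\qquad\sum_{i>j}\eta_i\le\omega\eta_j,\qquad|f|\le D'\omega .\tag{5}$$
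By (4),
$$(\varphi_{k_j}*f)(x)=\frac\beta{k_j}\sum_{i\le j}\big[U_i(x+3k_j)-U_i(x-3k_j)\big]+R_j(x),\tag{6}$$
where
$$R_j:=\sum_{i\le j}\psi_{k_j}*U_i+\sum_{i>j}\varphi_{k_j}*U_i' .$$

*Step 2: the brackets.* Fix $i\le j$ and write $\vartheta:=\theta_i(x+3k_j)$. The phases at the two ends of the window differ by
$$\frac{6k_j}{ak_i}=\frac{1801\,\kappa^{j-i}}6 .$$
Modulo 1, this equals $1/6$ if $i=j$ and $1/2$ if $i<j$.

For $i=j$, the bracket in (6), divided by $k_j\eta_j$, is
$$-\chi(\vartheta)\big(1+q_j(x)\big)+\chi(\vartheta+\tfrac16)\,q_j(x+6k_j)+\chi(\vartheta-\tfrac16).$$
The three supports are disjoint and $|q_j|\le\frac14$. This expression is therefore at least $-1-q_j(x)$, with equality when $\chi(\vartheta)=1$.

For $i<j$, the bracket divided by $k_i\eta_i$ is
$$-\chi(\vartheta)+\chi(\vartheta+\tfrac16)\,q+\chi(\vartheta-\tfrac12)-\chi(\vartheta-\tfrac13)\,\tilde q,$$
where $q$ and $\tilde q$ are values of $q_i$. The four supports are disjoint. This expression is therefore at least $-1$, with equality when $\chi(\vartheta)=1$.

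Set $b_j:=-(\beta/k_j)\sum_{i\le j}k_i\eta_i$. We have shown that
$$\varphi_{k_j}*f\ge b_j-\beta\eta_jq_j+R_j,\tag{7}$$
with equality on
$$E_j:=\{x:\chi(\theta_i(x+3k_j))=1\text{ for all }1\le i\le j\}.$$

*Step 3: choosing the $q_j$.* By (7), it suffices to solve
$$q_j=\frac{R_j}{\beta\eta_j}-\gamma_j\qquad\text{for all }j.\tag{8}$$
The $L^1$ norm of $\psi_k$ and the total variation of $\varphi_k$ are $O(1/k)$. The supremum norm and the total variation of $\psi_k$ are $O(1/k^2)$. Moreover, the support of $U_j$ has measure $O(\delta k_j)$ in any interval of length $6k_j$. With (5), this gives an absolute constant $C_2$ such that
$$|R_j|\le\eta_j\big(C_2\delta+(C_2+D')\omega\big),\qquad\operatorname{Lip}(R_j)\le\frac{C_2\eta_j}{k_j}\big(1+(1+D')\omega\big).$$
Also $0\le\gamma_j\le1/8$ and $\operatorname{Lip}(\gamma_j)\le1/k_j$.

First choose $\delta$ with $C_2\delta\le\beta/16$, and set $D:=1+2C_2/\beta$. Then take $\kappa$ so large that
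$$(C_2+D')\omega\le\beta/16\quad\text{and}\quad(1+D')\omega\le1/4 .$$
Now $|f|\le1/4$, and the right-hand side of (8) maps $\mathcal K$ into itself.

Give $\mathcal K$ the product topology of locally uniform convergence. It is convex, and it is compact by the Arzelà–Ascoli and Tychonoff theorems. Each term of $R_j$ depends continuously on $(q_i)$ by (4), and the series converges uniformly on $\mathcal K$. The map is therefore continuous.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. This solves (8).

*Step 4: the size of $E_j$.* Call a maximal interval on which $\chi(\theta_i(\cdot+3k_j))=1$ a *plateau of level $i$*. It has length $2\delta ak_i$, and consecutive plateaus are translates by $ak_i$.

Since $2a<1/25$, an interval of length $k_j/25$ contains a plateau of level $j$. Each plateau of level $i\ge2$ contains at least $2\delta\kappa-2$ plateaus of level $i-1$. For large $\kappa$, we have $2\delta\kappa-2\ge\delta\kappa\ge\kappa^{9/10}$. The measure of $E_j$ in the interval is thus at least
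$$(\delta\kappa)^{j-1}\cdot2\delta a\kappa\ge2a\,k_j^{9/10}.\qquad∎$$

*Proof of Theorem 5.1.* Put $p_j:=n_j^{-1/2}$ for large $j$, and $p_j:=12k_j$ for the remaining indices. Take $f$ from Lemma 5.1, and apply Lemma 4.1 to $V(x):=\frac12+f(x_1)+f(x_2)$. At scale $k_j$,
$$v(x)=\ell^2\Big(\tfrac12+(\varphi_{k_j}*f)(x_1)+(\varphi_{k_j}*f)(x_2)\Big)+O(1/k_j).$$

The function $h_j:=\ell^2(\frac14+b_j+\beta\eta_j\gamma_j)$ is a $(p_j,g_j)$-funnel. For large $j$ we have $p_j\le k_j^{2-\varepsilon/2}$, and so
$$g_j=\frac{\ell^2\beta\eta_jk_j^2}{80p_j}\ge\frac{\ell^2\beta}{80}k_j^{\varepsilon/4}\ge\log k_j .$$

Condition (i) of Lemma 4.2 follows from Lemma 5.1. For (ii), note that $\varphi_{k_j}*f$ and $h_j$ are $O(1/k_j)$-Lipschitz. Hence $v=h_j(x_1)+h_j(x_2)+O(1/k_j)$ whenever both coordinates of $x$ are within $1/2$ of $E_j$. For large $j$, every square of side $k_j/20$ contains at least $ck_j^{9/5}\ge k_j^{7/4}$ such pixels.

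Lemma 4.2 now gives
$$|p_j^2\,n(k_j,d_j)-1|\le Ck_j^4e^{-c(\log k_j)^2}\longrightarrow0 .\qquad∎$$

## 6 CONCLUSION

For large $k$, $d\ge k$, and fixed contrast and noise level, Gaussian noise confines the expected number of superpixels per pixel between the orders $k^{-4}\log k$ and $k^{-2}$. Neither bound can be improved, and every exponent in $[2,4)$ occurs along a geometric sequence of kernel sizes. Any proof of the $\kappa^{-2}$ rule for non-flat images must therefore assume more about the scene than bounded contrast.

Two questions remain open. Theorem 5.1 needs a large ratio $\kappa$ and uses the truncation of the kernel, so we do not know which exponents are possible when $k$ ranges over all large values. We also have not determined the sharp dependence on $L/\sigma$ when this ratio is unbounded.

---

# Supplementary material

## A LOCAL VARIANCE

This section proves Lemma 2.1.

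### A.1 A maximal inequality

Let $(Y_y)$ be independent centered variables with $\mathbb Ee^{\lambda Y_y}\le e^{C\lambda^2}$ for $|\lambda|\le c$. We claim that, for $0<s\le k$,
$$\mathbb P\Big(\max_{x\in B}|WY(x)|>s/k\Big)\le32e^{-cs^2}.\tag{9}$$

The function $w/w_0$ is a product of two unimodal functions with maximum 1. It is therefore an average of indicators of rectangles. Let $S_{m_1,m_2}$ be the rectangular partial sums of $Y$ from a corner of the $3k$-neighborhood of $B$, and let $S_*$ be the full sum. Then
$$\max_B|WY|\le4w_0\max|S_{m_1,m_2}|,\qquad w_0\le C/k^2 .$$

For $\lambda>0$, the sequence $\max_{m_2}e^{\lambda|S_{m_1,m_2}|/2}$ is a submartingale in $m_1$. Following Cairoli (1970), apply Doob's $L^2$ inequality in $m_1$ and then in $m_2$. For $\lambda\le c$, this gives
$$\mathbb E\max e^{\lambda|S_{m_1,m_2}|}\le16\,\mathbb Ee^{\lambda|S_*|}\le32e^{C\lambda^2k^2}.$$
Markov's inequality, with $\lambda$ a small multiple of $s/k$, proves (9).

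### A.2 Proof of Lemma 2.1

Set $Y_y:=|z_y|^2-3+2\langle\nu_y,z_y\rangle$. Expanding the squares gives
$$H^0_x=|u_x-Wu(x)|^2+3+v(x)+e(x),\qquad e:=WY-2\langle W\nu,Wz\rangle-|Wz|^2 .$$

Apply (9), with a small multiple of $s$, to $Y$ and to each coordinate of $z$. With probability at least $1-Ce^{-cs^2}$,
$$|e|+2|Wz|^2\le\frac s{2k}\quad\text{on }B.\tag{10}$$
Since $s\le\log k$, the $3k$-neighborhood of $B$ is also tame with probability at least $1-Ce^{-cs^2}$. Together with (1), this proves (a).

For (b), let $b_y:=W\nu(y)-\nu_y$. This vector is deterministic and has norm at most $2M$. Under (10),
$$H_y^0\le3+v(y)+\frac s{2k}+2|z_y-b_y|^2 .$$
The events $\{|z_y-b_y|^2\le s/(4k)\}$, for $y\in S$, are independent. Each has probability at least $c(s/k)^{3/2}$. The probability that none occurs is at most
$$\exp(-ck^{1/4}s^{3/2})\le e^{-cs^2}.\qquad∎$$

## B TOOLS FOR THE CONSTRUCTIONS

### B.1 Proof of Lemma 4.1

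Identify each pixel with the unit square centered at it, and group the pixels into horizontal dominoes. Fix a unit vector $\mathbf e\in\mathbb R^3$. On a domino where $V$ has average $\bar V$, give the two pixels the values $\nu=\pm\ell\sqrt{\bar V}\,\mathbf e$. This scene has contrast at most $L$ and does not depend on $k$.

Unimodality gives $\sum_y|w_y-w_{y+(1,0)}|\le C/k$. Since the two values on a domino cancel, $|W\nu|\le C/k$.

Next, $W|\nu|^2(x)=\ell^2\int\tilde wV$, where $\tilde w$ is the step function $w_{\cdot-x}$ averaged over each domino. This averaging changes the step function by $O(1/k)$ in $L^1$. Since $\varphi$ has bounded variation, the step function is itself within $O(1/k)$ of $\Phi_k(\cdot-x)$ in $L^1$. The claim follows because $0\le V\le1$. ∎

### B.2 Proof of Lemma 4.2

If $g<\max(8C_0,4)$, the claim follows from the packing bound $\mathbb EN_\Gamma\le C(p/k)^2$. Otherwise put $s:=\min(g,\log k)/4\ge1$, so that $2(C_0+s)<g$.

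Use coordinates centered at $x_0$, and cover the closure of $\Gamma$ by the $O((p/k)^2)$ grid squares
$$S_{i,j}:=[i\tau,(i+1)\tau]\times[j\tau,(j+1)\tau]$$
that meet it. By Lemma 2.1 and conditions (i) and (ii), the following hold outside an event of probability at most $C(p/k)^2e^{-cs^2}$:

- all these squares are tame;
- $H\ge3+G-(C_0+s)/k$ throughout them;
- each contains a pixel where $H\le3+G+(C_0+s)/k$.

We show that $N_\Gamma=1$ when these statements hold. Let $Z:=[-3\tau,3\tau]^2$.

*There is no root in $\Gamma\setminus Z$.* By symmetry, consider a pixel $x$ with $x_1>3\tau$ and $x_2\ge0$. It lies in some $S_{i,j}$ with $i\ge3$ and $j\ge0$. Every $y\in S_{i-3,\max(j-1,0)}$ satisfies
$$h(y_1)\le h(x_1)-2g/k,\qquad h(y_2)\le h(x_2)+g/k,\qquad|x-y|\le k/4 .$$
Hence $G(y)\le G(x)-g/k$ throughout that square, and one of its pixels has $H_y<H_x$. By tameness, this pixel is within distance $k\le d$ of $x$ in $\mathbb R^5$. Thus $x$ is not a root.

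*There is exactly one root in $Z$.* Packing gives at most one. On $S_{0,0}$, we have $G\le2h(0)+2g/k$. Pixels outside $Z$ and within sup-distance $3k$ of it belong to $\Gamma$ and satisfy $G\ge2h(0)+3g/k$. Enclosure gives a root in $Z$.

It remains to bound the contribution of the exceptional event. If $\Gamma$ is tame, then $N_\Gamma\le C(p/k)^2$ by packing. In all cases $N_\Gamma\le Cp^2$. Therefore
$$|\mathbb EN_\Gamma-1|\le C(p/k)^4e^{-cs^2}+Cp^4e^{-(\log k)^2/3},$$
which gives the stated bound. ∎

### B.3 Proof of Lemma 4.3

Repeated integration by parts gives
$$\hat\varphi(\zeta)=2\varphi(3)\Big(\frac{\sin3\zeta}\zeta-\frac{3\cos3\zeta}{\zeta^2}\Big)+O(\zeta^{-3}).$$
Thus every large zero satisfies $3\zeta=j\pi+3/\zeta+O(\zeta^{-2})$ for some integer $j$. By the changes of sign, there is such a zero $\zeta_j$ for every large $j$.

Suppose that $\kappa\zeta_j$ is a zero for every large $j$. Then there are integers $j'$ with
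$$(j'-\kappa j)\pi=\frac{3(\kappa-1/\kappa)}{\zeta_j}+O(j^{-2}).$$
The distance from $\kappa j$ to $\mathbb Z$ therefore tends to zero. Comparing consecutive values of $j$ shows that $\kappa$ is an integer. The left-hand side then vanishes for large $j$, which forces $\kappa=1/\kappa$. This contradicts $\kappa\ne1$. ∎
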